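# Distributed Compressed Sensing for Every $\delta_T<1$ with a Bounded Number of Random-Sign Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors measure $T$-sparse signals of length $N$ that share most of their support, each through its own matrix. We show that for every $\delta<1$ the restricted isometry condition $\delta_T\le\delta$ suffices for polynomial-time reconstruction, given a number of helping sensors that depends only on $\delta$ and the failure probability. The matrices, supports and magnitudes are otherwise arbitrary. The helpers need independent random signs on the common support, and noise that is small relative to most of their common coefficients. We also require $T\ge D\log N$ and at most $T/D$ individual indices per sensor, where $D=D(\delta)$. Every sensor with noise bound $\varepsilon$ then attains error $3\varepsilon/\sqrt{1-\delta}$, three times the bound for least squares on the true support. The constant $D$ is very large: exponential in a power of $1/(1-\delta)$ in general, and polynomial for Gaussian coefficients. For unit-norm columns, $\delta_{3T}\le\delta$ and Gaussian coefficients, and under similar restrictions on $T$, the noise and the individual parts, one round of support-set voting among $O(\log\frac{2}{1-\delta})$ neighbors suffices.

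## I. Introduction

In distributed compressed sensing (DCS), networked sensors reconstruct sparse signals with overlapping supports. Sundman, Chatterjee and Skoglund [1] ask which properties of the system and signals make a distributed pursuit converge, and how accurate its limit is. They argue that good information exchange should compensate for a large restricted isometry constant (RIC).

Their analysis of distributed parallel pursuit (DIPP) leaves this open. It needs $\delta_{3T}<0.231$ at every node, and the quality of fusion enters as an assumption. An isolated sensor already succeeds by $\ell_1$ minimization when $\delta_T<1/3$ [2] or $\delta_{3T}<\sqrt{2/3}$ [3].

There is a natural limit to what cooperation can achieve. Even a sensor that is told its support needs the corresponding $T$ columns to be well conditioned, which is what $\delta_T<1$ expresses. We show that a bounded number of helpers reaches this limit. The contributions are:

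- An algorithm, *balanced parallel pursuit* (BPP), that works for every $\delta_T<1$ with a number of helpers independent of $N$ and $T$ (Theorem 1). It assumes independent signs and small noise at the helpers, $T\ge D\log N$, and individual parts of size at most $T/D$.
- A logarithmic bound on the in-degree for plain support-set voting (Theorem 2). This uses the normalization of [1], $\delta_{3T}<1$, Gaussian coefficients and similar restrictions.

Average-case gains from joint sparsity are known under stronger matrix conditions. Gribonval et al. [4] analyze thresholding when every correct index has larger expected correlation energy than every incorrect one. Eldar and Rauhut [5] analyze $\ell_{2,1}$ minimization under a condition implied by $\delta_{T+1}<1/2$. Heckel and Bölcskei [6] extend such analyses to different matrices. These guarantees use a number of signals that grows with $N$.

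Subspace methods [7], [8] reach the identifiability limit for an arbitrary shared matrix, using about $T$ signals. Gaussian matrices are treated in [9], and a decentralized subspace pursuit in [10]. For arbitrary matrices and random supports, [11] bounds the prediction error. We know of no earlier guarantee that covers all $\delta_T<1$ with boundedly many sensors.

The algorithm uses several existing ideas:

- Balancing is a regularized form of Forster's transform [12], [13], analyzed through a determinantal identity also used in [14].
- Fusion combines multiplicative weights [15] with Page's cumulative sums [16].
- The local solver is hard thresholding with relaxed sparsity [17], [18], applied with a partially known support as in [1], [19].

All facts needed from these works are proved below.

Section II gives the setup, Section III the algorithm and Section IV the analysis. Section V treats support-set voting and the role of the assumptions.

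### A. Notations and Preliminaries

The norm is Euclidean, $u_+=\max(u,0)$, and $a_j$ is column $j$ of $A$. The operator $H_s$ keeps the $s$ entries of largest magnitude. The RIC $\delta_T$ is the least $\delta$ such that
$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$$
for all $T$-sparse $v$. Columns need not have unit norm.

Fix $\delta<1$ and put
$$\kappa=\frac{1+\delta}{1-\delta},\qquad c=\frac1{1000\kappa},\qquad \alpha=\frac{0.79}{\kappa}.$$
The theorems are stated in the original units. In the algorithm and the proof of Theorem 1, all matrices, measurements and noise bounds are divided by $\sqrt{1+\delta}$. Thus $\kappa^{-1}\|v\|^2\le\|Av\|^2\le\|v\|^2$ for $T$-sparse $v$.

**Lemma 1.** If $v$ is $(1+10c)T$-sparse, then $\|Av\|^2\ge\alpha\|v\|^2$.

*Proof.* Let $v_1=H_T(v)$ and $v_2=v-v_1$. Then $\|v_2\|^2\le10c\|v\|^2$ and $\|v_1\|\ge0.99\|v\|$. Hence $\|Av\|\ge\kappa^{-1/2}\|v_1\|-\|v_2\|\ge0.89\kappa^{-1/2}\|v\|$. ∎

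## II. Distributed Compressed Sensing Setup

### A. Mixed Support-set Model

Node $p$ knows its matrix $A_p$ and a bound $\varepsilon_p>0$, and observes
$$y_p=A_px_p+e_p,\qquad \|e_p\|\le\varepsilon_p .$$
As in [1], the support of $x_p\in\mathbb R^N$ is a disjoint union $\mathcal T_p=\mathcal J\cup\mathcal I_p$. The common part has size $J$, the individual part has size $I$, and $T=I+J$. The matrices and $\mathcal J$ are fixed and arbitrary.

### B. Constants

Let $\Lambda=\lceil5/(c\alpha)^2\rceil$, so that $\Lambda>10^6$. Any larger integer may also be used. Define
$$Q=\Lambda^{40},\qquad \Gamma=Q^{m+2},\qquad D=Q\Gamma,\qquad k_l=Q^l\lfloor T/Q^{m+1}\rfloor\quad(0\le l\le m).$$
The *general version* of BPP has $m=\Lambda^{10}$ and the *short version* has $m=9$.

In Sections III and IV we assume $T\ge D\log N$ and $I\le T/D$. Then
$$k_0\ge Q\log N,\quad I\le k_0/\Lambda,\quad T/k_0\le2\Gamma/Q,\quad k_m\le T/Q,\quad \log\Gamma\le\Lambda^{11}.\tag{1}$$

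### C. Helpers and Network

Some nodes act as *helpers*. No randomness is assumed at the other nodes.

**Assumption 1.**

1. The common coefficients of each helper have fixed, unknown magnitudes and independent uniform signs.
2. The data of different helpers are independent. A helper's individual part and noise may depend arbitrarily on its own common coefficients.
3. At helper $q$, fewer than $T/\Lambda$ common coefficients have magnitude below $\Lambda^6\varepsilon_q/\sqrt T$.

Without noise, item 3 holds for all sufficiently small $\varepsilon_q$.

The helpers may be neighbors of one node or consecutive nodes on a directed ring. Each acts once and transmits $O(N)$ numbers. Matrices are never transmitted. The outcome is a single index set, which is forwarded to all nodes.

## III. Balanced Parallel Pursuit: Algorithm

### A. Local Reconstruction with Side Information

Suppose that $a\|v\|^2\le\|\Phi v\|^2\le b\|v\|^2$ for all $2s$-sparse $v$. The routine $\mathrm{IHT}(\Phi,y,s)$ starts at $v=0$ and repeats
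$$v\leftarrow H_s\big(v+b^{-1}\Phi^*(y-\Phi v)\big)$$
for $O\big(\frac ba\log(2+\frac{b\|y\|}{a\varepsilon})\big)$ steps. It returns the iterate with the smallest residual.

For an index set $F$, let $P$ project onto the orthogonal complement of the columns of $A_F$.

**Algorithm 1 (reconstruction).** *Input:* $A,y,\varepsilon,F,s$.

1. Compute $v=\mathrm{IHT}(PA_{F^c},Py,s)$.
2. Return $\hat x_{F^c}=v$ and $\hat x_F=A_F^\dagger(y-A_{F^c}v)$.

### B. Fusion

The network keeps a fractional support estimate $\tau$. Call it *admissible* if $\tau\in[0,1]^N$ and $\sum_j\tau_j\le(1+c)T$. Its side-information set is
$$F=\{j:\tau_j>1-c\},\qquad |F|\le(1+3c)T .$$

When $\delta$ is close to one, incorrect columns can correlate with $y$ more strongly than correct ones. Each helper therefore changes its inner product so that the currently favored columns cannot collect too many votes in total. It also fits and removes its largest coefficients.

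**Algorithm 2 (vote of a helper).** *Input:* $A,y,\varepsilon$ and an admissible $\tau$. Indices range over $F^c$, and the vote $g$ is zero on $F$.

1. *Balancing.* Put $\bar a_j=Pa_j$ and $\gamma=0$. Maintain
$$W=\Big(\mathrm{Id}+\sum_j\gamma_j\bar a_j\bar a_j^*\Big)^{-1},\qquad \omega_j=\bar a_j^*W\bar a_j .$$
While some $j$ has $\gamma_j\omega_j<\tau_j$, set $\gamma_j\leftarrow(1+c/2)\tau_j/\omega_j$.
2. Let $U$ have the unit columns $u_j=W^{1/2}\bar a_j/\sqrt{\omega_j}$, and let $\tilde y=W^{1/2}Py$. Write
$$v_l=\mathrm{IHT}(U,\tilde y,\Lambda^5k_l),\qquad r_l=\tilde y-Uv_l,\qquad \rho=\|r_{m-1}\|^2.$$
3. Draw $l$ uniformly from $\{0,\dots,m-2\}$. In the short version take $l=0$.
4. If $\rho\le\Lambda^8\varepsilon^2$, report STOP and return $g=0$.
5. *Hard vote.* Otherwise, check whether for some integer $\nu\ge k_0$ the vector $v_m$ has $\nu$ entries with square at least $\Lambda^4\rho/\nu$. If so, return $g=T/\nu$ on these $\nu$ indices and zero elsewhere.
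6. *Soft vote.* Otherwise return $g_j=\min\{\Gamma,\ T\langle u_j,r_l\rangle^2/\|r_l\|^2\}$, with $0/0=0$.

Only three runs of IHT are needed.

### C. BPP

For a failure probability $\eta\in(0,1)$, put $n=\lceil\Lambda^3\log(\Gamma/\eta)\rceil$ and $h=c/(4\Gamma)$.

**Algorithm 3 (BPP).** Start with counters $w=0\in\mathbb R^N$ and repeat:

1. Set $\tau_j=e^{-4n}(e^{hw_j}-1)$. Abort if $\tau$ is not admissible or fewer than $n$ unused helpers remain.
2. Let $n$ unused helpers run Algorithm 2, and let $\bar g$ be their average vote.
3. If more than $4n/\Lambda^2$ of them report STOP, output $F$ and end. Every node then runs Algorithm 1 with $s=\lfloor cT\rfloor$.
4. Otherwise set $w_j\leftarrow(w_j+\bar g_j-1+c/2)_+$ for all $j$.

## IV. Balanced Parallel Pursuit: Analysis

### A. Analysis of Local Reconstruction

**Lemma 2.** For every $k$-sparse $v^\circ$ with $k\le sa^2/(4b^2)$, the output $v$ of IHT satisfies
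$$\|y-\Phi v\|^2\le\|y-\Phi v^\circ\|^2+\varepsilon^2 .$$

*Proof.* See Appendix A. ∎

**Proposition 1 (Performance bound with side information).** Suppose $\|Av\|^2\ge a\|v\|^2$ for $(|F|+2s)$-sparse $v$, and $\|Av\|^2\le b\|v\|^2$ for $2s$-sparse $v$. If $|\mathcal T\setminus F|\le sa^2/(4b^2)$, then Algorithm 1 gives
$$\|x-\hat x\|\le(1+\sqrt2)\,\varepsilon/\sqrt a .$$

*Proof.* Since $\|PA_{F^c}v\|=\min_z\|A_{F^c}v+A_Fz\|$, the matrix $PA_{F^c}$ has bounds $a,b$ at order $2s$. Lemma 2 with $v^\circ=x_{F^c}$ gives $\|y-A\hat x\|^2\le2\varepsilon^2$. Thus $\|A(x-\hat x)\|\le(1+\sqrt2)\varepsilon$, and $x-\hat x$ is $(|F|+2s)$-sparse. ∎

### B. Analysis of Fusion

Fix an admissible $\tau$ that is independent of the helper's data.

**Lemma 3 (Balancing).** Step 1 of Algorithm 2 ends after $O(N\Lambda)$ updates. Then $\Lambda^{-1}\le\omega_j\le1$ and
$$\sum_{j\notin F}\tau_ju_ju_j^*\preceq\mathrm{Id}.$$
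Moreover, $\|Uv\|^2\le\Lambda\|v\|^2$ for $T$-sparse $v$, and $\|Uv\|^2\ge\Lambda^{-1}\|v\|^2$ for $cT$-sparse $v$.

*Proof.* See Appendix B. ∎

By (1), every vector to which we apply this lower bound is $cT$-sparse. The upper bound implies that for every vector $z$,
$$T\langle u_j,z\rangle^2\le\Lambda\|z\|^2\quad\text{for all but at most }T\text{ indices }j.\tag{2}$$
Every vote therefore satisfies
$$0\le g_j\le\Gamma,\qquad \langle\tau,g\rangle\le T,\qquad g_j\le\Lambda\ \text{ for all but at most }T\text{ indices.}\tag{3}$$

The next lemma removes the dependence on $N$. Its first part, a bound in the spirit of Sudakov minoration, replaces a union bound over the columns.

**Lemma 4.** Let $k_0\le k\le k_m$ and $\zeta=\Lambda^{-10}$. Let $t=\sum_i\xi_ib_iu_i$ involve at most $T$ columns, with independent uniform signs $\xi_i$, $\sum_i b_i^2=1$ and $b_i^2\le\Lambda^4/k$. Put $\sigma_j^2=\mathbb E\langle u_j,t\rangle^2$.

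(a) We have $\sum_j\exp\big(-16\Lambda^2/(T\sigma_j^2)\big)\le11T$, where terms with $\sigma_j=0$ are zero.

(b) Let $f$ be independent of these signs. With probability at least $1-3\zeta$,
$$\big|\|t\|^2-1\big|\le\zeta,\qquad \sum_j\big(\langle u_j,t\rangle^2-\Lambda^{20}/k\big)_+\le\zeta,\qquad |\langle t,f\rangle|\le\Lambda^{-5}\|f\|,$$
and $|\langle t,Uz\rangle|\le\Lambda^{-4}\|Uz\|$ for every $(3\Lambda^5k/Q)$-sparse $z$.

*Proof.* See Appendix C. ∎

Rank the indices of $\mathcal J\setminus F$ by decreasing $b_i=\sqrt{\omega_i}\,|x(i)|$, breaking ties by index. Let $\xi_i$ be the sign of $x(i)$, and define
$$t_l=\sum_{\mathrm{rank}(i)>k_l}\xi_ib_iu_i,\qquad E_l=\sum_{\mathrm{rank}(i)>k_l}b_i^2 .$$
The matrix $U$, the ranking and the energies $E_l$ do not depend on the signs.

Write $\tilde y=Uv_l^\circ+t_l+\tilde e$ with $\|\tilde e\|\le\varepsilon$. Here $v_l^\circ$ holds the individual coefficients and those of rank at most $k_l$, so it is $2k_l$-sparse. Lemmas 2 and 3 give
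$$\|r_l\|^2\le\|t_l+\tilde e\|^2+\varepsilon^2,\qquad \|t_l\|^2\le\Lambda E_l .\tag{4}$$

**Lemma 5.** With probability at least $1-3\zeta$, we have $E_m\le16\max\{\rho,\Lambda^8\varepsilon^2\}$.

*Proof.* We may assume $E_m>16\Lambda^8\varepsilon^2$. Rescale so that $E_m=1$ and $\varepsilon\le\Lambda^{-4}$. Put $s=\Lambda^5k_{m-1}$ and $r=r_{m-1}$. Let $f$ be the sum of the terms $\xi_ib_iu_i$ with rank in $(s,k_m]$, and let $E'$ be the sum of their $b_i^2$.

Suppose $E'\ge\Lambda^3$. Since $v_{m-1}$ is $s$-sparse, $\|v_m^\circ-v_{m-1}\|^2\ge E'$. Hence $\|r\|\ge\Lambda-\sqrt\Lambda-\varepsilon\ge1$.

Suppose $E'<\Lambda^3$. Then $\|f\|\le\Lambda^2$, and the terms of $t_m$ have $b_i^2\le\Lambda^3/(k_m-s)\le\Lambda^4/k_m$. Apply Lemma 4(b) to $t_m$ and $f$. We have $r=t_m+f+\tilde e+Uz$ for a $3s$-sparse $z$. If $\|r\|\le1$, then $\|Uz\|\le2\Lambda^2$, and so
$$\langle t_m,r\rangle\ge1-\zeta-\Lambda^{-3}-2\Lambda^{-4}-2\Lambda^{-2}\ge\tfrac12 .$$
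In all cases $\|r\|\ge1/4$. ∎

Call $l$ *flat* if $0<E_l\le(1+\Lambda^{-7})E_{l+1}$. The terms of $t_{l+1}$ then have $b_i^2\le E_{l+1}/k_{l+1}$. So Lemma 4 applies to $t_{l+1}/\sqrt{E_{l+1}}$ with $k=k_{l+1}$.

For the drawn $l$, put $Y_j=T\langle u_j,t_{l+1}\rangle^2/E_{l+1}$ if $l$ is flat and $j\notin F$. Put $Y_j=0$ otherwise.

Call a helper *reliable* if one of the following holds:

- It reports STOP, and $|\mathcal J\setminus F|\le3T/\Lambda$.
- It does not report STOP, and
$$\sum_{i\in\mathcal J}g_i\ge(1-2/\Lambda)T,\qquad g_j\le2Y_j+2\Lambda^{-3}\ \text{ for all but at most }T\text{ indices.}\tag{5}$$

**Proposition 2 (Performance bound of one vote).** A helper is reliable with probability at least $1-2\Lambda^{-2}$ in each of these cases.

(i) The general version is used and Assumption 1 holds.

(ii) The short version is used, Assumption 1 holds, and the helper's common magnitudes lie within a factor $B\le\Lambda$ of each other.

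(iii) The short version is used, the common coefficients are independent standard Gaussians, item 2 of Assumption 1 holds, and $\varepsilon\le\Lambda^{-10}\sqrt T$.

*Proof.* We work on the event of Lemma 5 and, if the drawn $l$ is flat, on the event of Lemma 4(b). This discards probability at most $6\zeta$. In case (iii) we condition on the magnitudes and check the required conditions on them at the end.

*Stopping.* Suppose $|\mathcal J\setminus F|>3T/\Lambda$. By item 3, at least $T/\Lambda$ terms of $t_m$ have $b_i^2\ge\Lambda^{11}\varepsilon^2/T$. Then $E_m\ge\Lambda^{10}\varepsilon^2$, and Lemma 5 rules out STOP. So any STOP is correct.

Assume from now on that $\rho>\Lambda^8\varepsilon^2$. Lemma 5 and (4) give
$$E_m\le16\rho,\qquad \rho\le2\Lambda E_{m-1},\qquad \varepsilon^2\le\Lambda^{-6}E_{m-1}.\tag{6}$$
Also $\|U(v_m-v_m^\circ)\|\le2\|t_m\|+3\varepsilon\le9\sqrt{\Lambda\rho}$, so
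$$\|v_m-v_m^\circ\|^2\le81\Lambda^2\rho .\tag{7}$$

*Hard votes.* By (7), at most $81\nu/\Lambda^2$ of the chosen indices lie outside the support of $v_m^\circ$. At most $I\le\nu/\Lambda$ are individual. Since $\nu\le T$, this proves (5).

*Soft votes with flat $l$.* Rescale so that $E_{l+1}=1$, and put $t=t_{l+1}$. By (6), $\varepsilon\le\Lambda^{-3}$. By flatness, $f=t_l-t+\tilde e$ has norm at most $2\Lambda^{-3}$.

Write $r_l=t+f+Uz$ with $z=v_l^\circ-v_l$. Then (4) and the last assertion of Lemma 4(b) give
$$\|Uz\|^2\le2\|Uz\|\,(\Lambda^{-4}+\|f\|)+\varepsilon^2 .$$
Thus $\|Uz\|\le6\Lambda^{-3}$ and $\|r_l-t\|\le8\Lambda^{-3}$. The unit vector $\hat r=r_l/\|r_l\|$ therefore satisfies $\|\hat r-t\|\le\Lambda^{-2}$. Applying (2) to $\hat r-t$ gives the second part of (5).

By Cauchy–Schwarz, $\sum_{i\in\mathcal J\setminus F}\langle u_i,t\rangle^2\ge\|t\|^4\ge1-2\zeta$. Truncating the squares at $\Gamma/T\ge\Lambda^{20}/k_{l+1}$ loses at most $\zeta$. Truncation of absolute values is 1-Lipschitz, so
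$$\Big(\frac1T\sum_{i\in\mathcal J}g_i\Big)^{1/2}\ge\sqrt{1-3\zeta}-\sqrt\Lambda\,\|\hat r-t\|\ge1-\frac1\Lambda .$$
This is the first part of (5).

It remains to bound by $\Lambda^{-2}$ the probability of a soft vote with a non-flat $l$.

*Case (i).* Suppose a soft vote is cast, and put $v'=v_m-H_{k_0}(v_m)$. The test in step 5 failed, so
$$\|v'\|^2\le\Lambda^4\rho\sum_{k_0<\nu\le T}\nu^{-1}\le\Lambda^{15}\rho .$$
The number $\sqrt{E_0}$ is the distance from the vector $(\xi_ib_i)$ to the $k_0$-sparse vectors. Hence $\sqrt{E_0}\le\|v'\|+\|v_m-v_m^\circ\|+\sqrt{E_m}$. By (6) and (7),
$$0<E_0\le\Lambda^{17}E_{m-1}.$$
This inequality involves no randomness. If it is false, no soft vote is cast on our event. If it is true, at most $34\Lambda^7\log\Lambda\le\Lambda^8/2$ of the $m-1$ values of $l$ are non-flat, which gives the bound.

*Cases (ii) and (iii).* Let $\beta$ be the $\lfloor k_8/2\rfloor$-th smallest common magnitude. Suppose that the $k_0$-th largest is at most $Q^3\beta$, as it is in case (ii). By (6), $E_8>0$, so $|\mathcal J\setminus F|>k_8$. Consequently
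$$E_1\ge k_8\beta^2/(3\Lambda),\qquad E_0-E_1\le k_1Q^6\beta^2\le(3\Lambda/Q)E_1 ,$$
and $l=0$ is flat.

In case (iii), Markov's inequality shows that the following hold together, except with probability $\Lambda^{-2}$:

- Fewer than $k_0$ magnitudes exceed $Q^{1/2}$.
- Fewer than $\lfloor k_8/2\rfloor$ are below $Q^{-5/2}$.
- Fewer than $T/\Lambda$ are below $\Lambda^{-4}$.

These give the condition on $\beta$ and item 3. ∎

**Proposition 3 (Performance bound of one round).** In each case of Proposition 2, a round that starts from an admissible $\tau$ has the following properties with probability at least $1-2e^{-n/(2\Lambda^2)}$. If it outputs $F$, then $|\mathcal J\setminus F|\le3T/\Lambda$. Otherwise,
$$\sum_{i\in\mathcal J}\bar g_i\ge(1-c/4)T,\qquad \#\{j:\bar g_j>1-c/2\}\le e^{3n}T .\tag{8}$$

*Proof.* The helpers are unused, so they are independent of $\tau$ and of each other. By Chernoff's bound, at most $4n/\Lambda^2$ are unreliable, except with probability $e^{-n/(2\Lambda^2)}$.

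If $F$ is output, some reliable helper has then reported STOP. Otherwise at least $(1-8\Lambda^{-2})n$ votes satisfy (5), which gives the first part of (8).

For the second part, condition on the magnitudes and the drawn values of $l$. The variables $Y_{qj}$ are then independent over the helpers $q$. Let $\mu_j=\max_q\mathbb EY_{qj}$, and ignore indices with $\mu_j=0$. Lemma 4(a) gives
$$\sum_je^{-16\Lambda^2/\mu_j}\le11nT .$$
Each $Y_{qj}$ is the square of a weighted sum of signs, so $\mathbb Ee^{Y_{qj}/(4\mu_j)}\le\sqrt2$. If $\mu_j\le1/16$, then
$$\mathbb P\Big(\frac1n\sum_qY_{qj}>\frac14\Big)\le2^{n/2}e^{-n/(16\mu_j)}\le e^{-n/(32\mu_j)}\le e^{-16\Lambda^2/\mu_j}.$$
If $\mu_j>1/16$, this probability is at most $1\le e^{256\Lambda^2}e^{-16\Lambda^2/\mu_j}$.

By Markov's inequality, except with probability $e^{-n}$, at most $11nTe^{256\Lambda^2+n}$ indices have $\frac1n\sum_qY_{qj}>\frac14$. Add the at most $nT$ exceptional indices of (5) for reliable helpers and of (3) for unreliable ones. The total is at most $e^{3n}T$. Every other index has
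$$\bar g_j\le\tfrac12+2\Lambda^{-3}+4/\Lambda<1-c/2. \qquad ∎$$

### C. Balanced Parallel Pursuit

**Theorem 1 (Performance bound of BPP).** Let every matrix satisfy $\delta_T\le\delta<1$, and let $T\ge D\log N$ and $I\le T/D$. Suppose at least $D\log^2(2/\eta)$ helpers are available, under case (i), (ii) or (iii) of Proposition 2. Then, with probability at least $1-\eta$, all nodes simultaneously obtain
$$\|x_p-\hat x_p\|\le\frac{3\,\varepsilon_p}{\sqrt{1-\delta}} .\tag{9}$$
For an absolute constant $C$, one can take:

- $D\le\exp((2\kappa)^C)$ in case (i), with arbitrary magnitudes;
- $D\le(2\kappa B)^C$ in case (ii), with dynamic range $B$;
- $D\le(2\kappa)^C$ in case (iii), with Gaussian coefficients.

Each vote and each reconstruction takes a number of real arithmetic operations polynomial in the size of $A_p$, in $\Lambda$, and in $\log(2+\|y_p\|/\varepsilon_p)$.

*Proof.* Suppose the event of Proposition 3 occurs in every round performed, up to round $17\Lambda\Gamma n$. By the choice of $n$, this fails with probability at most $34\Lambda\Gamma n\,e^{-n/(2\Lambda^2)}\le\eta$.

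*The estimate stays admissible.* Put $\Delta_j=\bar g_j-1+c/2$. The next estimate satisfies
$$\tau_j'\le\tau_je^{h\Delta_j}+e^{-4n}(e^{h\Delta_j}-1)_+ .$$
On $F$ we have $\bar g_j=0$, so $\tau_j'\le\tau_j$. Elsewhere $\tau_j'\le(1-c)e^{c/4}+e^{-4n}\le1$.

Since $h\bar g_j\le c/4$, we have $e^{h\bar g_j}\le1+(1+c/4)h\bar g_j$. With $K=(1+c)T$, inequality (3) gives
$$\sum_j\tau_je^{h\Delta_j}\le e^{-h(1-c/2)}\big(K+(1+c/4)hT\big)\le Ke^{-ch/5}\le K-\frac{chT}{10}.$$
By (8), the remaining terms sum to at most $e^{-n}T\le chT/10$. Thus $\tau'$ is admissible.

*The algorithm ends.* The bound $\tau_j\le1$ forces $w_j\le5n/h$. By (8), each round without output increases $\sum_{i\in\mathcal J}w_i$ by at least
$$(1-c/4)T-(1-c/2)J\ge cT/4 .$$
There are thus at most $20n/(ch)\le16\Lambda\Gamma n$ such rounds. By (1), the number of helpers used is at most $17\Lambda\Gamma n^2\le D\log^2(2/\eta)$.

*Reconstruction.* The output has $|F|\le(1+3c)T$, and $|\mathcal T_p\setminus F|\le4T/\Lambda$ for every $p$. By Lemma 1, Proposition 1 applies with $a=\alpha$, $b=1$ and $s=\lfloor cT\rfloor$. Undoing the scaling gives (9), because $(1+\sqrt2)/\sqrt{0.79}<3$.

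The bounds on $D$ follow from its definition, with $\Lambda$ raised to $\lceil B\rceil$ if necessary in case (ii). The operation count follows from Lemma 3 and the length of an IHT run. ∎

**Remark 1.** Suppose $e_p=0$ and $\varepsilon_p<\frac16\sqrt{1-\delta}\,\min_{i\in\mathcal T_p}|x_p(i)|$. By (9), the $T$ largest entries of $\hat x_p$ identify $\mathcal T_p$. Least squares then recovers $x_p$ exactly.

## V. Support-set Voting and the Role of the Assumptions

### A. Support-set Voting

Unit-norm columns and an RIC of order $3T$, as in [1], permit a much simpler scheme. It uses the variance comparison of [4], but asks only for an approximate list and lets Algorithm 1 finish.

**Theorem 2.** There is an absolute constant $C$ for which the following holds, with $\lambda=(1-\delta)^2/C$. Let all matrices have unit-norm columns and $\delta_{3T}\le\delta<1$, and let $T\ge C\log N$ and $I\le\lambda T$. Suppose $d\ge C\log(1/(\lambda\eta))$ neighbors have mutually independent standard Gaussian common coefficients, and that
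$$\|y_q-A_q(x_q)_{\mathcal J}\|^2\le\lambda T .$$
Each neighbor sends the set $\{j:|\langle a_{q,j},y_q\rangle|\ge2\}$. Let $F$ contain the indices with at least $0.036d$ votes. Then, with probability at least $1-\eta$, Algorithm 1 with $s=\lfloor T/10\rfloor$ gives (9) at all nodes.

*Proof.* Let $z_{qj}=\langle a_{q,j},A_q(x_q)_{\mathcal J}\rangle$, a centered Gaussian with variance $\sigma_{qj}^2$. By the upper isometry bound, at most $2\cdot10^4\lambda T$ correlations at each neighbor differ from $z_{qj}$ by more than $0.01$. So, apart from $10^7\lambda T$ indices, each index is perturbed this much at no more than $0.002d$ neighbors.

For $i\in\mathcal J$ we have $\sigma_{qi}\ge1$, so $\mathbb P(|z_{qi}|\ge2.01)\ge0.044$. This event occurs at fewer than $0.038d$ neighbors with probability $e^{-\Omega(d)}$.

If $\mathcal S$ is disjoint from $\mathcal J$ and $|\mathcal S|\le2T$, then $\|A_{q,\mathcal S}^*A_{q,\mathcal J}\|\le\delta$. Hence $\sigma_{qj}\le1$ on $\mathcal S$ and $\sum_{j\in\mathcal S}\sigma_{qj}^2\le T$. At most $T/0.6$ incorrect indices therefore have $d^{-1}\sum_q\sigma_{qj}^2>0.6$.

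For any other incorrect index, put $\pi_j=d^{-1}\sum_q\mathbb P(|z_{qj}|\ge1.99)$. This tail probability is convex in the variance on $[0,1]$, because $1.99^2>3$. Hence $\pi_j\le0.6\cdot0.047$, and $u=\pi_j/0.034$ is at most $0.83$. By Chernoff's bound, the event $|z_{qj}|\ge1.99$ occurs at $0.034d$ or more neighbors with probability at most
$$(ue^{1-u})^{0.034d}=O(\pi_j)\,e^{-\Omega(d)} .$$
When $\|(x_q)_{\mathcal J}\|^2\le1.25T$, fewer than $2T$ indices have $|z_{qj}|\ge1.99$. Therefore $\sum_j\pi_j\le2T+Ne^{-\Omega(T)}\le3T$.

The expected number of indices with either type of failure is thus $O(T)e^{-\Omega(d)}$. For large $C$, the actual number is at most $\lambda T$ with probability $1-\eta$. Then $|F|\le2.8T$ and
$$|\mathcal T_p\setminus F|\le(10^7+2)\lambda T\le s(1-\delta)^2/16.$$
Proposition 1 with $a=1-\delta$ and $b=2$ completes the proof. ∎

### B. Role of the Assumptions

A sensor that knows $\mathcal T$ still has worst-case error at least $\varepsilon/\sigma_{\min}(A_{\mathcal T})$. A lower isometry bound of order $T$ is therefore necessary, and (9) is within a factor 3 of the best bound valid for all matrices with $\delta_T\le\delta$.

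**Example 1.** We adapt a construction of [2]. Let $\kappa\ge2$ and $I'=\lceil T/(\kappa-1)\rceil$. Let $z$ be a unit vector with $T+I'$ equal nonzero entries. The matrix $A=\sqrt{1+\delta}\,(\mathrm{Id}-zz^*)$ has $\delta_T\le\delta$.

Choose $T$-sparse $x,x'$ with $x-x'=z$ whose supports share $T-I'$ indices. Then $Ax=Ax'$, which has three consequences.

- An isolated sensor cannot achieve (9) for all signals, at any computational cost.
- Some diversity among the helpers is necessary, since helpers with identical data add nothing.
- The individual part must be small. If $I=I'$, even exact knowledge of $\mathcal J$ does not separate $x$ from $x'$.

## VI. Conclusions

Connectivity can compensate for any RIC below one. With independent signs and small noise at the helpers, $T\ge D\log N$ and $I\le T/D$, a bounded number of helpers gives every node the guarantee of a support oracle, up to a factor 3.

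The results concern the algorithms given here, and we make no claim about unmodified DIPP. The constants in Theorem 1 are far from practical, and we prove no lower bound on the number of helpers. It remains open whether $D$ can be polynomial in $\kappa$ for arbitrary magnitudes.

## Appendix A: Proof of Lemma 2

The argument follows [18]. Rescale so that $b=1$. Let $z=v+\Phi^*(y-\Phi v)$ and $v'=H_s(z)$, and let $\mu$ be the smallest retained magnitude.

Let $\mathcal S$ be the part of the support of $v^\circ$ that is not retained, and put $\ell=|\mathcal S|\le k$. Then
$$\langle z-v',v^\circ-v'\rangle\le\mu\sqrt\ell\,\|v_{\mathcal S}^\circ\|,\qquad \|v^\circ-v'\|^2\ge\|v_{\mathcal S}^\circ\|^2+(s-k+\ell)\mu^2 .$$
Hence $2\langle z-v',v^\circ-v'\rangle\le\sqrt{k/s}\,\|v^\circ-v'\|^2\le\frac a2\|v^\circ-v'\|^2$.

Expand the squared residual at $v$, using the upper bound for $v'-v$ and the lower bound for $v^\circ-v$. This gives
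$$\|y-\Phi v'\|^2-\|y-\Phi v^\circ\|^2\le(1-a)\|v-v^\circ\|^2-(1-a/2)\|v'-v^\circ\|^2 .$$
While the left side is positive, $\|v-v^\circ\|^2$ contracts by a factor $1-a/2$ in each step. After $i+1$ steps the smallest excess is therefore at most $(1-a/2)^i\|v^\circ\|^2$.

Since zero is an iterate, we may assume $\|y-\Phi v^\circ\|\le\|y\|$. Then $\|v^\circ\|^2\le4\|y\|^2/a$, and the stated number of steps suffices. ∎

## Appendix B: Proof of Lemma 3

Increasing $\gamma$ decreases every $\omega_j$. So throughout the procedure,
$$\gamma_j\omega_j\le(1+c/2)\tau_j\le1-c/2 .$$

Fix $j$, and let $\Phi$ have the columns $\sqrt{\gamma_i}\,\bar a_i$ for $i\ne j$. By Cauchy–Binet,
$$\det(\mathrm{Id}+\Phi\Phi^*)=\sum_{\mathcal S}\det(\Phi_{\mathcal S}^*\Phi_{\mathcal S}).$$
Draw $\mathcal S$ with probability proportional to its term. Appending the column $\bar a_j$ in this identity gives
$$\omega_j^-:=\bar a_j^*(\mathrm{Id}+\Phi\Phi^*)^{-1}\bar a_j=\mathbb E\,\mathrm{dist}(\bar a_j,\mathrm{span}\,\Phi_{\mathcal S})^2 .$$
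Differentiating the identity with respect to the scale of $\Phi$ gives
$$\mathbb E|\mathcal S|=\mathrm{tr}\big(\mathrm{Id}-(\mathrm{Id}+\Phi\Phi^*)^{-1}\big)\le\mathrm{tr}(\mathrm{Id}-W)=\sum_i\gamma_i\omega_i .$$

Thus $|F|+\mathbb E|\mathcal S|\le\sum_i\tau_i/(1-c)\le(1+3c)T$. By Markov's inequality, $|F|+|\mathcal S|\le(1+9c)T$ with probability at least $5c$. On that event the squared distance is at least $\alpha$, by Lemma 1. The Sherman–Morrison formula now gives
$$1\ge\omega_j=(1-\gamma_j\omega_j)\,\omega_j^-\ge c^2\alpha .$$

It follows that $\gamma_j\le2\tau_j/(c^2\alpha)$ at all times. The first update of $j$ makes $\gamma_j\ge\tau_j$, and each later one multiplies it by at least $1+c/2$. This bounds the number of updates. At termination,
$$\sum_j\tau_ju_ju_j^*\preceq\sum_j\gamma_j\omega_ju_ju_j^*=\mathrm{Id}-W\preceq\mathrm{Id}.$$

For a unit vector $z$, the sum $\sum_j\tau_j\langle\bar a_j,z\rangle^2$ is at most the sum of the $2T$ largest squares, which is at most 2. Hence
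$$(c^2\alpha/5)\,\mathrm{Id}\preceq W\preceq\mathrm{Id}.$$
Finally, $U=W^{1/2}PA_{F^c}\,\mathrm{diag}(\omega)^{-1/2}$. The matrix $PA_{F^c}$ has upper isometry bound 1 at order $T$ and, by Lemma 1, lower bound $\alpha$ at order $cT$. The bounds for $U$ follow. ∎

## Appendix C: Proof of Lemma 4

Put $\mu=\Lambda^4/k$. By (1), $\log N\le1/\mu$. For fixed $f$, Lemma 3 gives $\mathbb E\langle t,f\rangle^2\le\Lambda\mu\|f\|^2$. In particular $\sigma_j^2\le\Lambda\mu$.

(a) Let $G$ be a standard Gaussian vector, and put $t'=\sum_iG_ib_iu_i$. Let $\mathcal E$ be the event $\sum_ib_i^2G_i^2\le16$. On $\mathcal E$ we have $\|t'\|^2\le16\Lambda$. By (2), at most $T$ indices then have $\langle u_j,t'\rangle>4\Lambda/\sqrt T$.

Put $\chi_j=4\Lambda/(\sqrt T\sigma_j)$. The indices with $\chi_j^2\ge1/\mu$ contribute at most 1 to $\sum_je^{-\chi_j^2}$.

For any other index, write $\langle u_j,t'\rangle=\sigma_j\langle\phi,G\rangle$ with $\|\phi\|=1$, and decompose $G=\langle\phi,G\rangle\phi+G^\perp$. Consider two independent events:

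- $\chi_j<\langle\phi,G\rangle\le\chi_j+1$, which has probability at least $e^{-\chi_j^2}/7$;
- $\sum_ib_i^2(G_i^\perp)^2\le4$, which has probability at least $3/4$ by Markov's inequality.

Together they imply $\langle u_j,t'\rangle>4\Lambda/\sqrt T$. They also imply $\mathcal E$, since $\sqrt\mu\,(\chi_j+1)\le2$. Summing over these indices gives $\frac3{28}\sum e^{-\chi_j^2}\le T$, which proves (a).

(b) We have $\mathbb E\|t\|^2=1$ and
$$\mathrm{Var}\,\|t\|^2=2\sum_{i\ne i'}b_i^2b_{i'}^2\langle u_i,u_{i'}\rangle^2\le2\Lambda\mu .$$
Since $k\ge Q$, Chebyshev's inequality shows that the first and third assertions each fail with probability at most $\zeta$.

Put $\theta=\Lambda^{20}/k$. Hoeffding's inequality gives $\mathbb E(\langle u_j,t\rangle^2-\theta)_+\le4\sigma_j^2e^{-\theta/(2\sigma_j^2)}$, and
$$\frac{\theta}{2\sigma_j^2}\ge\frac{16\Lambda^2}{T\sigma_j^2}+\frac{\Lambda^{15}}4 .$$
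By (a) and (1), these expectations sum to at most $44\Lambda^5\Gamma e^{-\Lambda^{15}/4}\le\zeta^2$. So the second assertion also fails with probability at most $\zeta$.

When the second assertion holds, every $(3\Lambda^5k/Q)$-sparse $z$ satisfies
$$\langle t,Uz\rangle^2\le(3\Lambda^{-15}+\zeta)\|z\|^2\le2\zeta\Lambda\|Uz\|^2\le\Lambda^{-8}\|Uz\|^2 . \qquad ∎$$
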